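# How many tasks can one potential function serve? Optimal initialization for multi-task value iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** A potential function shared by the tasks of a domain is usually chosen to lie close to their value functions. For value iteration, Snel and Whiteson derived such a choice from the contraction bound. This article asks what happens when the number of iterations itself is minimized. We show that one table can store a different correction for each task, which that task retrieves through its own dynamics. With $S$ states, horizon $H$ and accuracy $\varepsilon$, averages of value functions need about $H\log(H/\varepsilon)$ iterations on all but one task in the domains we study. The best table needs only $O(\log(H/\varepsilon))$ on up to $S$ control tasks with shared dynamics and different restart states, and on a linear number of independent random control tasks. For generic rewards, no fixed table improves the convergence rate of more than $S$ tasks. For $k$ random walks with random holding probabilities on bounded-degree graphs, $k^2$ iterations suffice up to logarithmic factors, and this exponent is optimal.

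**Keywords** Multi-task reinforcement learning · Potential-based shaping · Value iteration · Initialization

## 1 Introduction

An agent that plans in many environments would like to start each computation from something better than a table of zeros. A robot working in several buildings, for example, might keep a single table and refine it whenever it enters one of them. Since the table does not know which building comes next, it seems bound to be a compromise.

Snel and Whiteson [16] formalize this view. Their Theorem 1 states that the initialization minimizing the expected number of iterations of value iteration is the one minimizing a weighted geometric mean of max-norm distances to the tasks' optimal value functions. This motivates their use of cross-task averages as potential functions. The proof, however, optimizes an upper bound on the number of iterations, and the true optimum can be very different.

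Consider two tasks with two states, one action and horizon $H=1/(1-\gamma)$. In the first, every reward is 0 and the next state always has distribution $(0.55,0.45)$. In the second, every reward is 1 and the distribution is $(0.45,0.55)$. The value functions are $(0,0)$ and $(H,H)$, and any average of them needs about $H\log(H/\varepsilon)$ iterations on at least one task. Yet the table

$$V=(-4.5H,\;5.5H)$$

solves *both* tasks exactly in one iteration, although it is far from both solutions. Each task averages the table with its own transition probabilities and thereby reads a different number from it.

This article asks how many tasks one table can serve in this way. Counting entries suggests a limit, but does not show that it can be approached. With several actions, value iteration is nonlinear, and even two tasks can be incompatible. When tasks mix slowly, each needs many corrections, which may conflict. We overcome each of these difficulties in broad classes of domains and give corresponding lower bounds.

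Section 2 describes the setting. Section 3 identifies the quantity that replaces distance, and Sect. 4 presents the main results. Sections 5 and 6 discuss related work and limitations. The two longer proofs are in the appendices.

## 2 Background

### 2.1 Value iteration

Tasks $m=1,\dots,k$ share $S$ states, $A$ actions and a discount factor $\gamma\in[1/2,1)$. Task $m$ has rewards $R_m(x,a)\in[0,1]$ and a transition kernel $P_m$, viewed as an $SA\times S$ matrix. Its Bellman operator and its reward-free operator are

$$T_mV(x)=\max_a\,[R_m(x,a)+\gamma (P_mV)(x,a)],\qquad B_mV(x)=\max_a\,(P_mV)(x,a).$$

The fixed point $V_m^*$ of $T_m$ has entries in $[0,H]$. We write $\operatorname{sp}(V)=\max V-\min V$, and use two elementary facts:

$$\min_a (P_m(U-V))(x,a)\le \frac{T_mU(x)-T_mV(x)}{\gamma}\le\max_a (P_m(U-V))(x,a),\tag{1}$$

$$0\le T_m^nV-\gamma^nB_m^nV\le\min\{n,H\}.\tag{2}$$

### 2.2 Problem setting

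A *domain* is a known distribution $D$ over the tasks, as in the planning case of [16]. For $\varepsilon\in(0,1)$, define

$$N_m(V)=\min\{n:\|T_m^nV-V_m^*\|_\infty\le\varepsilon\},\qquad N^*=\min_{V\in\mathbb R^S}\sum_mD(m)N_m(V).$$

Iterating on Q-functions from $Q_0$ takes either $N_m(V)$ or $N_m(V)+1$ iterations, where $V=\max_aQ_0$. It therefore suffices to study state tables. Starting from $V$ is also equivalent to starting from zero and shaping with potential $V$ (cf. [19]).

## 3 Task offsets

This section introduces a single number that governs the slowest part of a task's error.

### 3.1 Offset

Fix a task and a table $V$, and let $e_n=\gamma^{-n}(T_m^nV-V_m^*)$. By (1), the intervals $[\min e_n,\max e_n]$ are nested, as in the classical bounds of MacQueen [11].

**Definition 1** (*Offset*) The offset of $V$ in task $m$ is $c_m(V)=\lim_n\max e_n$. The table *serves* task $m$ if $c_m(V)=0$.

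The offset lies in every one of these intervals. Hence

$$\gamma^n|c_m(V)|\le\|T_m^nV-V_m^*\|_\infty\le\gamma^n|c_m(V)|+\operatorname{sp}(T_m^nV-V_m^*).\tag{3}$$

A task that is not served thus converges at rate exactly $\gamma$. A task that is served converges as fast as the span of its error.

It follows from the definition that $c_m$ is 1-Lipschitz in the max-norm and that $c_m(V+b\mathbf 1)=c_m(V)+b$. Adding $b$ to all rewards of the task subtracts $bH$ from $c_m$. Finally, (2) gives

$$\|e_n-B_m^nV\|_\infty\le\gamma^{-n}H.\tag{4}$$

### 3.2 Limits on serving tasks

We first show that averaging helps at most one task. The statement covers the minimizers of the geometric mean in [16], which in a finite domain are the $Q_m^*$ themselves, and the average $\sum_mD(m)Q_m^*$.

**Proposition 1** *Suppose that the tasks are unichain and have distinct optimal average rewards $g_m$. Let $V=\max_aQ_0$, where $Q_0$ is any convex combination of the $Q_m^*$. Then, as $\gamma\to1$, all but at most one task satisfy*

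$$N_m(V)\ge(1-o(1))\,H\log(H/\varepsilon).$$

*Proof* In a unichain task, $Q_m^*=Hg_m+O(1)$ [13, Ch. 8]. Thus $V=Hg+O(1)$ for a scalar $g$, and $c_m(V)=H(g-g_m)+O(1)$. This has order $H$ for all but at most one task. Now apply (3). □

All domains in Sect. 4 are unichain, and their average rewards are distinct for almost all reward functions. The next limit applies to every table.

**Theorem 1** *For any kernels, any $\gamma$ and Lebesgue-almost all rewards, no table serves more than $S$ tasks.*

*Proof* Fix $S+1$ tasks and their rewards, and add a constant $b_m$ to the rewards of task $m$. A table then serves all of them only if $(Hb_m)_m$ lies in the image of $V\mapsto(c_m(V))_m$. This is a Lipschitz map from $\mathbb R^S$ to $\mathbb R^{S+1}$, so its image has measure zero. Fubini's theorem completes the proof. □

Having few tasks is not sufficient. Suppose that, at each state, the transition rows of task 2 lie in the convex hull of those of task 1, so that $B_1\ge B_2$. With $R_1=0$ and $R_2=1$, the error in task 1 exceeds that in task 2 by at least $\gamma^nH$ everywhere, and no table serves both. If the rows lie in the interiors of the hulls, this persists under perturbation of the kernels. Positive results therefore need more than a genericity argument.

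## 4 Initialization for many tasks

We now study three kinds of domain. The first two have control, and the third has many slow error components per task.

### 4.1 Restart domains

**Definition 2** (*Restart domain*) Let $K$ be any controlled transition kernel and let $t\in(0,1/2]$. In a restart domain,

$$P_m(x,a,\cdot)=(1-t)K(x,a,\cdot)+t\nu_m,$$

where $\nu_m$ is the restart distribution of task $m$. The rewards may differ arbitrarily between tasks.

Although value iteration is nonlinear, the tasks that can share a table are described by a linear condition, in which $K$ plays no part.

**Theorem 2** *Consider a restart domain.*

*(i) Suppose the $\nu_m$ are linearly independent. Let $\Lambda$ be a right inverse of the matrix with rows $\nu_m$, with max-norm operator norm $\kappa$. For all rewards and all $\gamma$, there is a table $V$ such that, for all $m$ and $\varepsilon$,*

$$N_m(V)\le\Big\lceil\frac1t\log\frac{300\,\kappa^2H}{t^4\varepsilon}\Big\rceil .$$

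*(ii) Suppose $\sum_m\lambda_m\nu_m=0$ with $\sum_m|\lambda_m|=1$. Then every table satisfies*

$$\max_mN_m(V)\ge\Big\|\sum_m\lambda_mV_m^*\Big\|_\infty-\varepsilon .$$

For distinct restart states we can take $\kappa=1$, so (i) accommodates $S$ tasks. The bound in (ii) equals $H|\sum_m\lambda_mg_m|-O(1)$. Thus, for almost all rewards and as $\gamma\to1$, the optimum $N^*$ is $O(\log(H/\varepsilon))$ if the restart distributions are independent, and $\Omega(H)$ otherwise.

The proof uses a nonlinear analogue of the resolvent. Let $\beta=1-t$, let $BV=\max_aKV$, and define

$$G_tV=t\sum_{j\ge0}\beta^jB^jV.$$

With one action, $G_t$ is an invertible matrix. The following lemma retains enough of this property for any number of actions.

**Lemma 1** *For all $t\in(0,1]$ and all $V$, $\;\|G_tV\|_\infty\ge t^2\|V\|_\infty/3$.*

*Proof* Let $u=\|G_tV\|_\infty$. The operator $B$ is continuous, subadditive and positively homogeneous, so

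$$\beta BG_tV\le t\sum_{j\ge1}\beta^jB^jV=G_tV-tV.$$

Hence $V\le2u/t$. Monotonicity gives $B^jV\le2u/t$ for every $j$. Therefore

$$tV=G_tV-t\sum_{j\ge1}\beta^jB^jV\ge-u-2u/t\ge-3u/t.\qquad\square$$

*Proof of Theorem 2* By induction on $n$,

$$B_m^nV=\beta^nB^nV+t\sum_{j<n}\beta^j\langle\nu_m,B^jV\rangle\mathbf 1.\tag{5}$$

(i) If $\gamma<\beta$, the zero table meets the bound, so assume $\gamma\ge\beta$. By (4) and (5), for every $n$,

$$|c_m(V)-\langle\nu_m,G_tV\rangle|\le2\beta^n\|V\|_\infty+\beta^{-n}H.$$

Define the continuous map

$$F(V)=\Lambda\big(c_m(V)-\langle\nu_m,G_tV\rangle\big)_{m\le k}.$$

Then $\langle\nu_m,G_tV+F(V)\rangle=c_m(V)$, so a zero of $G_t+F$ serves every task.

Take the least $n$ with $\beta^n\le t^2/(12\kappa)$. Since $\kappa\ge1$ and $\beta\ge1/2$, we have $\beta^{-n}\le24\kappa/t^2$. On the boundary of the cube $\|V\|_\infty\le r$, where $r=145\kappa^2H/t^4$,

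$$\|F(V)\|_\infty\le\frac{t^2r}6+\frac{24\kappa^2H}{t^2}<\frac{t^2r}3\le\|G_tV\|_\infty .$$

Thus $G_t+sF$ has no zero on the boundary for $s\in[0,1]$. By Lemma 1, neither does $G_s$ for $s\in[t,1]$. Since $G_1$ is the identity, $G_t+F$ has Brouwer degree one and hence a zero $V$ in the cube.

By (1), each iteration multiplies the span of the error by at most $\beta$. By (3), the error after $n$ iterations is then at most $\beta^n(2r+H)$, which gives the bound.

(ii) The $\nu_m$ are probability vectors, so $\sum_m\lambda_m=0$. Hence (5) gives $\sum_m\lambda_mB_m^nV=0$, and (2) gives $\|\sum_m\lambda_mT_m^nV\|_\infty\le n$. At $n=\max_mN_m(V)$, each $T_m^nV$ is within $\varepsilon$ of $V_m^*$. □

### 4.2 Random domains

The tasks of a restart domain share most of their dynamics. We next show that a linear number of tasks can be served even when their dynamics are drawn independently.

**Definition 3** (*Random domain*) In a random domain, all rows $P_m(x,a,\cdot)$ are independent and uniformly distributed on the probability simplex.

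**Theorem 3** *For each $A$ there is $c_A>0$ such that the following hold in a random domain with probability tending to one as $S\to\infty$.*

*(i) If $k\le c_AS$, then for all rewards and all $\gamma$ there is a table $V$ such that, for all $m$ and $\varepsilon$,*

$$N_m(V)\le7+\frac{3\log(H/\varepsilon)}{\log S}.$$

*(ii) If $S<k\le S^2$, then for each $\gamma$ and almost all rewards there is $\eta>0$ such that, for every $\varepsilon$ and every table, at least $k-S$ tasks satisfy*

$$N_m(V)\ge\frac{\log(\eta/\varepsilon)}{\log(1/\gamma)}.$$

*Proof* See Appendix 1.

When $H$ and $1/\varepsilon$ are polynomial in $S$, part (i) gives a constant number of iterations. Part (ii) strengthens Theorem 1 by allowing the table to depend on $\varepsilon$.

The main obstacle in (i) is that maximizing over actions turns variation in the table into a bias as large as the stored corrections. We show that, on a suitable $k$-dimensional space of tables, this bias is nearly the same in all tasks. Its common part is removed by subtracting a constant.

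### 4.3 Random-walk domains

When a task mixes slowly, a zero offset is not enough. A walk on a cycle, for instance, needs on the order of $S^2$ steps to mix. We now cancel many error components per task, in the case of a single action.

**Definition 4** (*Random-walk domain*) Task $m$ has its own connected graph on the states, of maximum degree at most $\Delta$. Weights $w_m(x)\in\{1,2\}$ are chosen by independent fair coins. From $x$, the agent moves to each neighbor with probability $1/(2\Delta w_m(x))$ and otherwise stays in place.

The graphs may be identical or unrelated. The weights can be thought of as task-specific patches of slow terrain.

**Theorem 4** *There is an absolute constant $C$ for which the following hold. Let $\delta\in(0,1/2)$ and $\ell=\log(kS/\delta)$, and suppose $S\ge Ck\ell$.*

*(i) With probability at least $1-\delta$, for all rewards and all $\gamma$ there is a table $V$ such that, for all $m$ and $\varepsilon$,*

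$$N_m(V)\le C\Delta\,(k\ell)^2\log(SH/\varepsilon).$$

*(ii) If each graph is a $d$-dimensional discrete torus with equal sides, $d\le3$ and $\Delta=2d$, this bound improves to $C(k\ell)^{2/d}\log(SH/\varepsilon)$.*

*(iii) For such tori, $k\ge C$, uniform $D$, any weights, any $\gamma$ and almost all rewards,*

$$\liminf_{\varepsilon\to0}\frac{N^*}{\log(1/\varepsilon)}\ge\frac1C\min\{H,k^{2/d}\}.$$

*Proof* See Appendix 2.

The case $d=1$ shows that the exponent 2 in (i) cannot be improved. On a torus, the best table in effect replaces the mixing time $S^{2/d}$ by $k^{2/d}$. Up to logarithms, the cost is set by the number of tasks and no longer by their size.

## 5 Related work

### 5.1 Shared initializations

The closest work is Theorem 1 of Snel and Whiteson [16], whose objective we adopt. Initialization by averages goes back at least to Tanaka and Yamamura [17]. Work on algorithms with predictions learns warm starts by minimizing runtime bounds expressed through distance to the solution [6,8], and Blum and Srinivas [3] extend this to several warm starts.

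Under the assumptions of Proposition 1, every table is at distance $\Omega(H)$ from all but one solution. The contraction bound therefore cannot certify the improvements proved here.

Sambharya et al. [15] train warm starts through the iterations of a solver, and so also go beyond distance. Their warm start is a function of the problem instance, whereas ours is one vector for all tasks. We know of no earlier bounds on how many tasks such a vector can accelerate.

### 5.2 Removing slow error components

Removing dominant eigencomponents is a classical way to accelerate value iteration [2,11], recently developed further by Lee et al. [9]. For linear systems, it can be done through the initial vector [7]. Zurek and Chen [20] obtain a warm start for discounted value iteration from undiscounted iterations. These methods compute a correction for the dynamics at hand. Our question is whether the corrections for different tasks fit in one table.

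### 5.3 Superposition

Storing several signals in one vector and recovering them with different keys is the principle of code-division multiple access [10], and has been applied to neural network weights [5]. There the keys and decoders are designed. Here the keys are the given dynamics and the decoder is unmodified value iteration. Our use of matrix concentration in Appendix 2 follows its use in sampling smooth signals on graphs [14].

## 6 Discussion and future work

A potential function does not take the task as input, but its effect can still be tailored to each task. What permits this is variation in the dynamics. In Theorem 2, two tasks with identical dynamics and different average rewards cannot both be solved quickly, while $S$ tasks with different restart states can.

The results have several limitations. They concern planning in a known finite domain, and do not assert generalization to unseen tasks or higher online return. The tables can have large entries, which would amplify sampling noise in a learning algorithm. Theorem 4 obtains its table by linear algebra, but Theorems 2 and 3 are existence results without an efficient algorithm. It also remains open whether $c_A$ can be taken close to one, and whether Theorem 4 extends to slowly mixing tasks with control.

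## Appendix 1: Proof of Theorem 3

In both appendices, unmarked norms are Euclidean or operator norms. In this one, $C$ and the constants in $O(\cdot)$ depend only on $A$. We write $q=SA$, use $\circ$ for the entrywise product, and let $\Pi$ be the projection onto $\mathbf 1^\perp$. We use three published results.

- **(T1)** [1] If $X_1,\dots,X_p\in\mathbb R^d$ are independent, centered and log-concave with identity covariance, and $p\ge d$, then $\|p^{-1}\sum_iX_iX_i^{\mathsf T}-I\|\le C\sqrt{d/p}$ with probability at least $1-2e^{-\sqrt d/C}$.
- **(T2)** [12] If $\psi:\mathbb R^A\to\mathbb R$ is 1-Lipschitz and the $\xi$'s are independent random signs, then, over any bounded set of tuples $(u_i)$,
$$\mathrm E\sup\sum_i\xi_i\psi(u_i)\le\sqrt2\,\mathrm E\sup\sum_{i,a}\xi_{ia}u_i(a).$$
- **(T3)** [4] An $L$-Lipschitz function of independent standard exponential variables has variance at most $4L^2$.

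For part (i), we may add tasks so that $k=\lfloor c_AS\rfloor$. None of the constants $C$ depends on the choice of $c_A$.

**Step 1: Coupling.** Generate $P_m$ by normalizing the rows of a $q\times S$ matrix $M_m$ of independent standard exponentials. Let $\sigma_m$ and $z_m$ be its vectors of row and column sums. Draw an independent copy $z_m'$ of $z_m$, and set

$$M_m'=M_m\operatorname{diag}(z_m'/z_m).$$

A vector of independent standard exponentials divided by its sum is independent of that sum. Hence $M_m'$ has the law of $M_m$ and is independent of $z_m$.

Let $Y_m$ and $Y_m'$ be $M_m$ and $M_m'$ with 1 subtracted from every entry. Let $Z$ and $Z'$ be the $k\times S$ matrices with entries $z_m(y)-q$ and $z_m'(y)-q$. With probability tending to one:

(a) For all $m$, $\|Y_m\|,\|Y_m'\|\le C\sqrt S$, and entrywise $\sigma_m\ge S/2$ and $z_m'\ge q/2$.

(b) Every column of $Z$ and $Z'$ has squared norm at most $2kq$, as does $Z\mathbf 1/\sqrt S$. The fourth powers of the entries of $Z$ and $Z'$ sum to at most $CkSq^2$.

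(c) $ZZ^{\mathsf T}\succeq\frac34qS\,I$, provided $c_A$ is small.

Here (a) follows from (T1), Chernoff's bound and a union bound, and (c) follows from (T1). For (b), the entries of $Z/\sqrt q$ are independent with unit variance and bounded eighth moments. A fourth-moment bound on the centered squared norm shows that each column fails with probability $O(k^{-2})$, and $S/k^2\to0$. The other two claims follow from Chebyshev's inequality.

For $c_A\le1/8$, (b) and (c) give $Z\Pi Z^{\mathsf T}\succeq\frac12qS\,I$. Thus the range $\mathcal V$ of $\Pi Z^{\mathsf T}$ is a $k$-dimensional subspace of $\mathbf 1^\perp$, and

$$\|ZV\|\ge S\sqrt{A/2}\,\|V\|\qquad(V\in\mathcal V).\tag{6}$$

The subspace $\mathcal V$ is independent of the matrices $Y_m'$.

**Step 2: Expansion of the offsets.** For $V\perp\mathbf 1$, we have $P_mV=(Y_mV)/\sigma_m$ entrywise. By (a), $\|P_mV\|\le\theta\|V\|$ with $\theta=C/\sqrt S$. Applying (1) to the errors $e_n$ gives

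$$\|e_{n+1}-\bar e_n\mathbf 1\|\le\theta\|\Pi e_n\|,\tag{7}$$

where a bar denotes the mean over states. Consequently $\|\Pi e_n\|\le\theta^n\|\Pi e_0\|$ and $\bar e_n\to c_m(V)$. Summing the increments of $\bar e_n$ for $n\ge1$,

$$|c_m(V)-\bar e_1|\le2\theta^2S^{-1/2}\|\Pi e_0\|.$$

Let $\phi(u)=\sum_x\max_au(x,a)$. This function is 1-Lipschitz in the $\ell_1$ norm and $\sqrt S$-Lipschitz in the Euclidean norm. By (4) with $n=1$, for $V\perp\mathbf 1$,

$$S^2c_m(V)=\phi(SP_mV)+O(\sqrt S\|V\|+S^2H).$$

Since $\sigma_m-S\mathbf 1=Y_m\mathbf 1$, (a) implies $\|S/\sigma_m-\mathbf 1\|\le C$. By Cauchy–Schwarz, we can therefore replace $\phi(SP_mV)$ by $\phi(Y_mV)$ within the same error.

Put $h_m=z_m/z_m'-\mathbf 1$. Then

$$Y_mV=Y_m'V+\langle h_m,V\rangle\mathbf 1+Y_m'(h_m\circ V),$$

and so

$$\phi(Y_mV)=\phi(Y_m'V)+S\langle h_m,V\rangle+O(S\|h_m\circ V\|).$$

By (a) and (b), $\sum_mh_m(y)^2\le Ck/S$ for every $y$. The last error term, taken as a vector over tasks, thus has norm $O(\sqrt{kS}\|V\|)$. Moreover, entrywise,

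$$|h-(Z-Z')/q|\le2|Z-Z'|\,|Z'|/q^2,$$

and by (b) the right side has Frobenius norm $O(\sqrt{k/S})$. Writing $c=(c_1,\dots,c_k)$, we conclude that

$$S^2c(V)=\tfrac1AZV+\Psi(V)+O\big(\sqrt{kS}\,\|V\|+S^{5/2}H\big)\tag{8}$$

in Euclidean norm, where

$$\Psi_m(V)=\sum_x\psi\big((Y_m'V)(x,\cdot)\big),\qquad\psi(u)=\max_au(a)-\frac1A\sum_au(a).$$

**Step 3: The nonlinear term.** The function $\psi$ is positively homogeneous and 1-Lipschitz. For fixed $V$, the mean $\mu(V)=\mathrm E\Psi_m(V)$ does not depend on $m$. Condition on $Z$, and define

$$\Xi=\sup_{V\in\mathcal V,\ \|V\|\le1}\|\Psi(V)-\mu(V)\mathbf 1\|.$$

For any $v\in\mathbb R^k$, $\|v\|\le\sup_s\langle s,v\rangle+\sup_s\langle s,-v\rangle$, where $s$ ranges over the nonnegative vectors of norm at most one. For such $s$, the factor $s_m$ can be moved inside $\psi$. Symmetrization over the independent blocks $(m,x)$, followed by (T2), gives

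$$\mathrm E\,\Xi\le4\sqrt2\;\mathrm E\sup_{s,V}\sum_{m,x,a}\xi_{mxa}\,s_m(Y_m'V)(x,a)\le4\sqrt2\;\mathrm E\|J\|.$$

Here $J$ is the $k\times k$ matrix whose $m$th row is the projection of $Y_m'^{\mathsf T}\xi_m$ onto $\mathcal V$, in an orthonormal basis.

Given the signs, these rows are independent, centered and log-concave with covariance $qI$. By (T1), $\|J\|\le C\sqrt{kq}$ except with probability $2e^{-\sqrt k/C}$. Since $\mathrm E\|J\|^2\le k^2q$, Cauchy–Schwarz yields $\mathrm E\|J\|\le C\sqrt{kq}$.

Finally, $\Xi$ is a $\sqrt S$-Lipschitz function of the entries of the $M_m'$. By (T3), $\Xi\le C\sqrt{kS}$ with probability tending to one.

**Step 4: A fixed point.** None of the events above involves the rewards or $\gamma$. On their intersection, (8) shows that, for $V\in\mathcal V$,

$$S^2c(V)-\mu(V)\mathbf 1=\tfrac1AZV+\mathcal R(V),$$

where $\mathcal R$ is continuous and $\|\mathcal R(V)\|\le C(\sqrt{kS}\|V\|+S^{5/2}H)$.

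By (6), the map $V\mapsto-A(Z|_{\mathcal V})^{-1}\mathcal R(V)$ takes $V$ to a vector of norm at most $C(\sqrt{k/S}\,\|V\|+S^{3/2}H)$. For small $c_A$, it maps the ball of radius $2CS^{3/2}H$ in $\mathcal V$ into itself. By Brouwer's theorem it has a fixed point, at which every offset equals $\mu(V)/S^2$.

Subtracting this constant from $V$ gives a table that serves all tasks. By (3) and (7), its error after $n$ iterations is at most

$$CS^{3/2}H\theta^n\le S^{2-n/3}H$$

for large $S$. This proves (i).

**Step 5: Proof of (ii).** The bounds in (a) also hold for $S^2$ tasks, so we may assume $\theta<1/2$ in every task. Let $c_m^0$ be the offset when all rewards are zero. It is positively homogeneous. We claim that, almost surely on this event, no $S+1$ of the functions $c_m^0$ have a common nonzero root.

Replace $P_m$ by $P_m+\mathbf 1v_m^{\mathsf T}$, with $v_m\perp\mathbf 1$ ranging over the bounded set that keeps the kernel stochastic. This adds $\sum_{j<n}\langle v_m,B_m^jV\rangle\mathbf 1$ to $B_m^nV$. It therefore changes $c_m^0(V)$ to

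$$c_m^0(V)+\langle v_m,F_m(V)\rangle,\qquad F_m(V)=\sum_{j\ge0}\Pi B_m^jV.$$

The argument for (7) shows that $F_m$ is Lipschitz, and that $\|F_m(V)\|\ge1-\theta/(1-\theta)>0$ for unit vectors $V\perp\mathbf 1$.

A common nonzero root is not constant. After shifting and scaling, it yields a unit vector $V\perp\mathbf 1$ at which all $S+1$ offsets equal some $b\in[-1,1]$. The pairs $(V,b)$ can be covered by $O(\zeta^{-(S-1)})$ balls of radius $\zeta$, with constants now depending on the domain. Each ball confines each $v_m$ to a slab of width $O(\zeta)$. The exceptional tuples $(v_m)$ thus have measure $O(\zeta^2)$ for every $\zeta>0$. Fubini's theorem proves the claim.

By homogeneity and compactness, $\max_{m\in I}|c_m^0(V)|$ is bounded below by a positive multiple of $\|V\|$ for each set $I$ of $S+1$ tasks. By (4) and (7),

$$|c_m(V)-c_m^0(V)|\le2\theta^n\|V\|+\gamma^{-n}H\quad\text{for all }n.$$

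Hence $\max_{m\in I}|c_m(V)|\to\infty$ as $\|V\|\to\infty$. This function attains its minimum, which is positive for almost all rewards by Theorem 1. Let $\eta$ be the smallest such minimum over $I$. For every table, at most $S$ tasks have $|c_m(V)|<\eta$, and (3) proves (ii). □

## Appendix 2: Proof of Theorem 4

Let $L_m$ be the Laplacian of graph $m$ divided by $2\Delta$, so that $0\preceq L_m\preceq I$. Then

$$P_m=I-\operatorname{diag}(w_m)^{-1}L_m.$$

This matrix is self-adjoint for $\langle f,g\rangle_m=\sum_xw_m(x)f(x)g(x)$, and its spectrum lies in $[0,1]$. The error after $n$ iterations is $(\gamma P_m)^n(V-V_m^*)$. For $\tau\ge1$, define

$$\rho(\tau)=\max_x\sum_m(I+\tau^2L_m^2)^{-1}(x,x).$$

We use the matrix Chernoff inequality [18]. For independent positive semidefinite $p\times p$ matrices of norm at most $b$, whose expected sum is at least $\mu I$, the sum is at least $\mu I/2$ except with probability at most $pe^{-\mu/(8b)}$.

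**Lemma 2** *If $\rho(\tau)\le1/(128\ell)$, then with probability at least $1-\delta$, for all rewards and all $\gamma$ there is a table $V$ with*

$$\|T_m^nV-V_m^*\|_\infty\le13H\sqrt{kS}\,e^{-n/(4\tau)}\quad\text{for all }m,n.$$

*Proof* Consider tuples $f=(f_1,\dots,f_k)\in\mathbb R^{kS}$. Define independent random vectors $u_x$ by $\langle u_x,f\rangle=\sum_mw_m(x)f_m(x)$. Each weight has variance $1/4$, so $\mathrm E\sum_xu_xu_x^{\mathsf T}\succeq I/4$.

Let $\Sigma$ be block diagonal with blocks $I+\tau^2L_m^2$. Then $u_x^{\mathsf T}\Sigma^{-1}u_x\le4\rho(\tau)$. Apply the Chernoff inequality to

$$\Sigma^{-1/2}\Big(\sum_xu_xu_x^{\mathsf T}+\tfrac14(\Sigma-I)\Big)\Sigma^{-1/2},$$

splitting the deterministic term into pieces of norm at most $4\rho(\tau)$. The expectation is at least $I/4$. Thus, except with probability $kSe^{-1/(128\rho(\tau))}\le\delta$, every $f$ satisfies

$$\Big\|\sum_mw_m\circ f_m\Big\|^2+\frac{\tau^2}4\sum_m\|L_mf_m\|^2\ge\frac18\|f\|^2.\tag{9}$$

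Let $U_m$ be spanned by the eigenvectors of $P_m$ with eigenvalue at least $1-1/(4\tau)$. Since $L_m=\operatorname{diag}(w_m)(I-P_m)$ and $1\le w_m\le2$, every $f_m\in U_m$ has $\|L_mf_m\|\le\|f_m\|/(2\tau)$. On $U_1\oplus\dots\oplus U_k$, (9) therefore gives

$$\Big\|\sum_mw_m\circ f_m\Big\|\ge\tfrac14\|f\|.$$

It follows that the linear functional

$$\sum_mw_m\circ f_m\;\longmapsto\;\sum_m\langle V_m^*,f_m\rangle_m$$

is well defined and has norm at most $8H\sqrt{kS}$. Let $V$ represent it, with the same norm. Then $V-V_m^*$ is $\langle\cdot,\cdot\rangle_m$-orthogonal to $U_m$ for every $m$. Its norm in that inner product is at most $13H\sqrt{kS}$, and each iteration multiplies this norm by at most $1-1/(4\tau)$. This norm dominates the max-norm. □

*Proof of (i)* Let $b=\lceil512k\ell\rceil\le S$ and $\tau=2\Delta b^2$. Fix a task, a state $x$ and a vector $g$. Choose a connected set of $b$ states containing $x$. Some $y$ in this set has $g(y)^2\le\|g\|^2/b$. Cauchy–Schwarz along a path from $x$ to $y$ gives $(g(x)-g(y))^2\le2\Delta b\,g^{\mathsf T}L_mg$. Therefore

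$$g(x)^2\le\frac2b\,g^{\mathsf T}(I+\tau L_m)g.$$

As $g$ is arbitrary, $(I+\tau L_m)^{-1}(x,x)\le2/b$. Since $1+s\le2(1+s^2)$, we obtain $\rho(\tau)\le4k/b\le1/(128\ell)$, and Lemma 2 applies.

*Proof of (ii)* The eigenvalues of $L_m$ are comparable to $\|\omega\|^2/S^{2/d}$, where $\omega$ ranges over the $S$ integer frequencies in a centered cube. By translation invariance, each diagonal entry of $(I+\tau^2L_m^2)^{-1}$ is at most

$$\frac CS\sum_{\omega\in\mathbb Z^d}\frac1{1+\tau^2\|\omega\|^4/S^{4/d}}\le C\big(S^{-1}+\tau^{-d/2}\big).$$

The last step uses $d<4$. Lemma 2 thus applies with $\tau$ a sufficiently large multiple of $(k\ell)^{2/d}$.

*Proof of (iii)* Let $j=\lceil4S/k\rceil$. By the same eigenvalue estimate and the min-max principle, the $j$ largest eigenvalues of $P_m$ are at least $1-\lambda$, where $\lambda=O(k^{-2/d})$. For large enough $k$, $\lambda\le1/2$. Let $\Pi_m$ be the $\langle\cdot,\cdot\rangle_m$-orthogonal projection onto the span of $j$ corresponding eigenvectors.

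For a set $I$ of at least $k/2$ tasks, the tuples $(\Pi_mV)_{m\in I}$ form a subspace of dimension at most $S$, inside a space of dimension at least $2S$. The map $R_m\mapsto V_m^*=(I-\gamma P_m)^{-1}R_m$ is invertible. Hence, for almost all rewards, $(\Pi_mV_m^*)_{m\in I}$ has positive distance from that subspace, for every $I$.

There is thus $\eta>0$ such that, for every $V$, at least half the tasks have $\|\Pi_m(V-V_m^*)\|_m\ge\eta$. For those tasks,

$$\|T_m^nV-V_m^*\|_\infty\ge\frac\eta{\sqrt{2S}}\big(\gamma(1-\lambda)\big)^n.$$

The claim follows from $-\log(\gamma(1-\lambda))\le2/H+2\lambda$. □
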